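# Exact Definability Conditions for Lipschitzian SLLNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which expansions of the real field guarantee a strong law of large numbers in the Lipschitz pseudometric for their definable random functions. Tian and Royset proved such a law under the non-independence property (NIP). We replace NIP by weaker conditions that are also necessary. For arbitrary Borel laws and continuous definable slices, the exact condition is that no compact family of definable subsets of a closed discrete definable set of reals shatters an infinite set. For laws with a density and continuous jointly definable functions, it is that the integers are not definable. In the second case, moment conditions give the rate $\nu^{-1/2}$, even when the VC-dimension is infinite.

## 1 Introduction

An empirical objective is a reliable guide to the stationary points of a nonsmooth problem when it reproduces the first-order behavior of the true objective. Tameness of the integrand is known to ensure this. We ask how much tameness is needed.

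Let $\boldsymbol\xi,\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ have a common law $P$ on $(\Xi,\mathcal A)$. They are independent (iid) unless stated otherwise. Given $f:\Xi\times\mathbb R^d\to\mathbb R$ and $0\in X\subset\mathbb R^d$, the population problem and its sample-average approximation minimize over $X$ the functions
$$Ef(x)=\mathbb E[f(\boldsymbol\xi,x)],\qquad E^\nu f(x)=\tfrac1\nu\textstyle\sum_{i=1}^\nu f(\boldsymbol\xi^i,x).$$
Write $\operatorname{glip}_Xh$ for the least Lipschitz constant of $h$ on $X$, and set $d_X(h,g)=\max\{|h(0)-g(0)|,\operatorname{glip}_X(h-g)\}$. The *Lipschitzian strong law of large numbers* (SLLN) is the statement
$$d_X(E^\nu f,Ef)\to0\quad\text{almost surely.}\tag{1}$$
On open sets it implies uniform convergence of limiting and Clarke subdifferentials.

The law (1) can fail for random Lipschitz functions [15]. Tian and Royset [16, Theorem 3.6] proved it under either of two hypotheses: the slices $f(\xi,\cdot)$ are essentially separable in the Lipschitz norm, or they are piecewise uniformly definable in NIP expansions of the real field. Their argument converts NIP into finite VC-dimension. VC-classes also underlie the subdifferential laws of Ruan [13] and the o-minimal estimates in [11, 12]. In fact, NIP is equivalent to a Glivenko–Cantelli property imposed on all models of a theory [9]. But (1) concerns only the real numbers, and we show that it requires much less.

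For an expansion $\mathcal M$ of the real field, and under the usual integrability and Lipschitz assumptions, we prove two equivalences (Theorems 3.5 and 3.6).

1. The law (1) holds for all Borel laws on Polish spaces and all $f$ with continuous definable slices **if and only if** $\mathcal M$ is *discretely dependent*, a condition on closed discrete subsets of the line.
2. The law (1) holds for all laws with a density and all continuous jointly definable $f$ **if and only if** $\mathcal M$ does not define $\mathbb Z$.

In the second setting, moment conditions give the rate $\nu^{-1/2}$ (Theorem 3.7). Theorem 3.5 contains the theorem of Tian and Royset, and Example 4.2 shows that the inclusion is strict.

Talagrand [14] and van Handel [18] characterize Glivenko–Cantelli properties of an abstract class by shattering conditions, and we use the latter result. Our work lies in moving the shattering onto a definable discrete set, and in proving an entropy bound without finite VC-dimension. Both steps rest on a dimension theorem of Hieronymi and Miller [5].

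Section 2 collects the tools, and Section 3 states and proves the main results. Section 4 verifies discrete dependence, Section 5 treats subdifferentials, and Section 6 concludes.

**Notation.** The closed Euclidean unit ball is $\mathbb B$, Lebesgue measure is $\lambda$, and $\operatorname{clip}(a)=\max\{-1,\min\{a,1\}\}$. Sample averages are denoted by $\mathbb E^\nu$ and fibers by $A_w=\{y\mid(w,y)\in A\}$. A set is $\varepsilon$-separated if distinct points are at distance at least $\varepsilon$. A family $\mathcal S$ *shatters* a possibly infinite set $D_0$ if every subset of $D_0$ equals $S\cap D_0$ for some $S\in\mathcal S$. The power set $2^D$ carries the product topology. Constants $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Bracketing

For measurable $l\le u$, the bracket $[l,u]$ consists of the functions lying pointwise between $l$ and $u$. Its size is the norm of $u-l$. The least number of brackets of $\mathcal L^j(\mu)$-size at most $\varepsilon$ that cover a class $\mathcal G$ is $N_{[\,]}(\varepsilon,\mathcal G,\mathcal L^j(\mu))$. The next result builds on [2].

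**Proposition 2.1** ([18, Theorem 1.3]). *Let $\mathcal G$ be a uniformly bounded class of measurable functions on a standard Borel space, with a countable subclass that is dense for pointwise convergence. The following are equivalent.*

*(a) $N_{[\,]}(\varepsilon,\mathcal G,\mathcal L^1(\mu))<\infty$ for every $\varepsilon>0$ and every probability $\mu$.*

*(b) $\mathcal G$ is totally bounded in $\mathcal L^1(\mu)$ for every probability $\mu$.*

*(c) There are no $g_1,g_2,\ldots\in\mathcal G$ and $\alpha<\beta$ such that, for every $J\subset\mathbb N$, some point satisfies $g_k>\beta$ for all $k\in J$ and $g_k<\alpha$ for all $k\notin J$.*

For iid samples and a countable class $\mathcal G$ with square-integrable envelope $L$, we also use the maximal inequality [17, Theorem 2.14.2]
$$\sqrt\nu\,\mathbb E\sup_{g\in\mathcal G}|\mathbb E^\nu g-\mathbb Eg|\le C\int_0^{\|L\|_2}\sqrt{1+\log N_{[\,]}(\varepsilon,\mathcal G,\mathcal L^2(P))}\,d\varepsilon.\tag{2}$$

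### 2.2 Definability and dimension

Throughout, $\mathcal M$ expands $\mathcal R=(\mathbb R,+,\cdot,<)$, and *definable* means definable in $\mathcal M$ with parameters. The structure has NIP if every uniformly definable family of sets is a VC-class. It *omits* $\mathbb Z$ if $\mathbb Z$ is not definable. NIP structures omit $\mathbb Z$, since divisibility shatters every finite set of primes.

A $D_\Sigma$ *set* is a coordinate projection of a closed definable set. Locally closed definable sets are $D_\Sigma$ [5, 2.9]. We write $\dim$ for topological dimension, with $\dim\emptyset=-1$.

**Proposition 2.2** ([5, Theorem A and 2.11]). *Let $\mathcal M$ omit $\mathbb Z$, and let $A$ be a nonempty $D_\Sigma$ set. Then $\dim A$ equals the Assouad dimension of $A$, and also the largest $j$ such that a coordinate projection of $A$ to $\mathbb R^j$ has interior. If $A\subset\mathbb R^k\times\mathbb R^n$, then $\{w\mid\dim A_w\ge1\}$ is $D_\Sigma$.*

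Hausdorff dimension lies between topological and Assouad dimension. The latter is unchanged by closure and dominates the upper box dimension of a bounded set. Hence a $D_\Sigma$ set $A$ as above has these properties:

- Its Hausdorff dimension is $\dim A$, so projections do not increase its dimension.
- If it has empty interior, it is nowhere dense.
- If it is bounded, its $\varepsilon$-separated subsets have $O(\varepsilon^{-\dim A-1})$ points.

Bounds that are uniform over families are developed in [5, Section 4]. We derive the version we need directly.

**Lemma 2.3** (levels and fibers). *Let $\mathcal M$ omit $\mathbb Z$.*

*(a) If $T\subset\mathbb R^m$ is nonempty, closed and definable, and $h:T\to\mathbb R$ is continuous and definable, then $\dim h^{-1}(c)<\dim T$ for almost every $c$.*

*(b) Let $O\subset\mathbb R^k$ be open and definable. Let $A\subset O\times[-2,2]^n$ be relatively closed and definable, with $\dim A_w\le j$ for all $w$, where $j\ge0$. For every $\eta>0$ there is $C$ such that, for all $w$ and $\varepsilon\in(0,1)$, each $\varepsilon$-separated subset of $A_w$ has at most $C\varepsilon^{-j-\eta}$ points.*

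*Proof.* (a) The graph of $h$ is closed, definable and homeomorphic to $T$, so its Hausdorff dimension is $j=\dim T$. If $j=0$, then $h(T)$ is null. If $j\ge1$, Eilenberg's inequality [10, Theorem 7.7] gives
$$\int^*\mathcal H^{j-1/2}(h^{-1}(c))\,dc\le C\,\mathcal H^{j+1/2}(\operatorname{gph}h)=0.$$

(b) The set $\{(w,y_1,\dots,y_N)\mid y_1,\dots,y_N\in A_w\}$ is locally closed and definable. Its projection to $O$ is a closed map with fibers of dimension at most $Nj$. By Hurewicz's theorem [7, Theorem VI 7], its dimension is at most $k+Nj$. The same bound holds for its projection $\bigcup_w(A_w)^N$, a bounded $D_\Sigma$ set. If some $A_w$ contains $M$ points that are $\varepsilon$-separated, this set contains $M^N$ such points. Thus $M^N\le C_N\varepsilon^{-k-Nj-1}$. Take $N\ge(k+1)/\eta$. ∎

### 2.3 Trapped points

Let $\rho$ be a continuous pseudometric on $\mathbb R^m$, let $T\subset\mathbb R^m$ be closed, and let $\delta>0$. Call $t\in T$ *$\delta$-trapped in $T$* if, for every $R>\|t\|$, there is a compact, relatively open subset of $T\cap R\mathbb B$ that contains $t$ and on which $\rho(t,\cdot)<\delta$. The following is a form of the classical cut-wire lemma.

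**Lemma 2.4** (escape). *If $t$ is not $\delta$-trapped in $T$, there is a compact connected $\Gamma\subset T$ with $t\in\Gamma$ and $\max_\Gamma\rho(t,\cdot)=\delta$.*

*Proof.* Take $R$ for which the definition fails. Let $\Gamma$ be the component of $t$ in the compact set $K=T\cap R\mathbb B\cap\{\rho(t,\cdot)\le\delta\}$. It is the intersection of the clopen subsets of $K$ that contain $t$. If $\Gamma$ missed $\{\rho(t,\cdot)=\delta\}$, then by compactness so would one of these clopen sets. That set would be relatively open in $T\cap R\mathbb B$, contrary to the choice of $R$. ∎

## 3 SLLNs in the Lipschitz Pseudometric

We keep the standing assumption of [16].

**Assumption 3.1** (blanket). Each $f(\cdot,x)$ is measurable, $0\in X$, and $\mathbb E|f(\boldsymbol\xi,0)|<\infty$. For some integrable $L:\Xi\to[0,\infty)$, almost every slice $f(\xi,\cdot)$ is $L(\xi)$-Lipschitz on $X$.

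### 3.1 Two structural settings

The first setting places no restriction on the law.

**Assumption 3.2** (definable slices). The space $(\Xi,\mathcal A)$ is standard Borel, and almost every slice $f(\xi,\cdot)$ is continuous on $\mathbb R^d$ and definable in $\mathcal M$.

The defining formula may depend arbitrarily on $\xi$, and $X$ need not be definable. If $X$ is definable, continuity costs nothing: replace each slice by $\inf_{y\in X}\{f(\xi,y)+L(\xi)\|\cdot-y\|\}$.

**Definition 3.3** (discrete dependence). The structure $\mathcal M$ is *discretely dependent* if, for every closed discrete definable $D\subset\mathbb R$, no compact family $\mathcal S\subset2^D$ of definable sets shatters an infinite set.

Every NIP structure in a countable language has this property (Proposition 4.1). A discretely dependent structure omits $\mathbb Z$, because $(\mathcal R,\mathbb Z)$ defines every subset of $\mathbb N$ [8, (37.6)].

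The second setting restricts the law instead.

**Assumption 3.4** (density). One has $f(\xi,x)=F(Z(\xi),x)$, where $F:\mathbb R^s\times\mathbb R^d\to\mathbb R$ is continuous and definable in $\mathcal M$, the map $Z:\Xi\to\mathbb R^s$ is measurable, and $Z(\boldsymbol\xi)$ has a Lebesgue density $p$.

### 3.2 Main results

**Theorem 3.5** (Lipschitzian SLLN). *Under Assumption 3.1, the law (1) holds for every stationary ergodic sample with marginal $P$ in each of the following cases.*

*(a) Assumption 3.2 holds and $\mathcal M$ is discretely dependent.*

*(b) Assumption 3.4 holds and $\mathcal M$ omits $\mathbb Z$.*

*For iid samples, it suffices that $\Xi$ have a countable measurable partition in which each piece of positive probability, with its conditional law, satisfies (a), (b), or one of the two hypotheses of [16, Theorem 3.6]. The structure may depend on the piece.*

Ergodic sampling is handled by bracketing. For VC-classes, uniform ergodic theorems are due to Adams and Nobel [1].

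Neither condition on $\mathcal M$ can be weakened. Call $(f,P)$ a *counterexample* if $X=\mathbb R$, $f$ is bounded, Assumption 3.1 holds with $L=1$, and iid samples almost surely satisfy $d_X(E^\nu f,Ef)\ge\frac12$ for all $\nu$.

**Theorem 3.6** (necessity).

*(a) If $\mathcal M$ is not discretely dependent, some counterexample satisfies Assumption 3.2.*

*(b) If $\mathcal M$ defines $\mathbb Z$, there is a counterexample with $f:\mathbb R^2\to\mathbb R$ Lipschitz and definable, and $P$ uniform on $[0,1]$.*

*(c) If $\mathcal M$ defines a Cantor subset of $\mathbb R$, there is a counterexample with $f:\mathbb R^2\to\mathbb R$ Lipschitz and definable, and $P$ a Borel law on that set.*

Some structures define a Cantor set and omit $\mathbb Z$ [3, Theorem B]. Part (c) therefore shows that the density cannot be dropped from Theorem 3.5(b).

**Theorem 3.7** (rate of convergence). *Let $\mathcal M$ omit $\mathbb Z$, let Assumptions 3.1 and 3.4 hold, and let the sample be iid. Suppose that, for some $\kappa>0$,*
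$$\mathbb E\big[|f(\boldsymbol\xi,0)|^2+L^{2+\kappa}+\|Z\|^\kappa+p(Z)^\kappa\big]<\infty.$$
*Then $\mathbb E\,d_X(E^\nu f,Ef)\le C\nu^{-1/2}$, with $C$ independent of $\nu$.*

The conditions on $Z$ hold, for example, for uniform and nondegenerate Gaussian laws. The rate comes from the following substitute for the VC bound.

**Theorem 3.8** (subpolynomial entropy). *Let $\mathcal M$ omit $\mathbb Z$, let $I=[-1,1]^s$, and let $g:\mathbb R^s\times\mathbb R^m\to[-1,1]$ be continuous and definable. For every $\eta>0$ there is $C$ such that*
$$\log N_{[\,]}\big(\varepsilon,\{g(\cdot,t)|_I\mid t\in\mathbb R^m\},\mathcal L^1(\lambda)\big)\le C\varepsilon^{-\eta},\qquad0<\varepsilon<1.$$

The proofs share one idea. We move a parameter $t$ along a connected set until it reaches a level set of smaller dimension, changing the associated function only slightly. After finitely many moves the parameter is trapped, and it can be replaced by a local minimizer from a definable discrete set. Discrete dependence then applies directly. For Theorem 3.8, we instead count the large regions cut out by the graphs indexed by that set.

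### 3.3 Proofs

Setting $f=0$ on a null set, we assume that the almost-everywhere conditions on slices hold everywhere. Let $\mathcal Q$ be the class of difference quotients
$$q_{x,y}(\xi)=\frac{f(\xi,x)-f(\xi,y)}{\|x-y\|},\qquad x,y\in X,\ x\ne y.$$
It has envelope $L$, and $\operatorname{glip}_X(E^\nu f-Ef)=\sup_{q\in\mathcal Q}|\mathbb E^\nu q-\mathbb Eq|$. The supremum is unchanged when $x,y$ are restricted to a countable dense subset of $X$. For $q\in[l,u]$,
$$|\mathbb E^\nu q-\mathbb Eq|\le\max\{|\mathbb E^\nu l-\mathbb El|,|\mathbb E^\nu u-\mathbb Eu|\}+\mathbb E[u-l].$$
Apply the ergodic theorem to $f(\cdot,0)$ and to the endpoints of finitely many brackets. It follows that (1) holds for every stationary ergodic sample once
$$N_{[\,]}(\varepsilon,\mathcal Q,\mathcal L^1(P))<\infty\quad\text{for all }\varepsilon>0.\tag{3}$$

We use the following observation twice.

$(\ast)$ *A definable set $A\subset\mathbb R^n$ with finitely many points in each bounded set is in definable bijection with a closed discrete subset of $\mathbb R$.*

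Indeed, $\|\cdot-a\|$ is injective on $A$ whenever $a$ avoids countably many hyperplanes, and its image is closed and discrete.

#### 3.3.1 Proof of Theorem 3.5(a)

For $t=(x,y,\tau)\in\mathbb R^m$, $m=2d+1$, put
$$g(\xi,t)=\operatorname{clip}\big(\tau(f(\xi,x)-f(\xi,y))\big).$$
Each $g(\xi,\cdot)$ is continuous and definable. In particular, Proposition 2.1 applies to $\mathcal G=\{g(\cdot,t)\mid t\in\mathbb R^m\}$. We claim that $\mathcal G$ is totally bounded in $\mathcal L^1(\mu)$ for every probability $\mu$.

Suppose not. The pseudometric $\rho(t,t')=\int|g(\xi,t)-g(\xi,t')|\,d\mu(\xi)$ is continuous by dominated convergence. Among the closed definable subsets of $\mathbb R^m$ that are not $\rho$-totally bounded, choose $T$ of least dimension. Pick $\delta>0$ and $t_1,t_2,\ldots\in T$ that are $3\delta$-separated for $\rho$.

*Step 1: all but finitely many $t_k$ are $\delta$-trapped in $T$.* Otherwise, along a subsequence, Lemma 2.4 gives connected sets $\Gamma_k\subset T$ containing $t_k$ and a point $t_k'$ with
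$$\rho(t_k,t_k')=\max\nolimits_{\Gamma_k}\rho(t_k,\cdot)=\delta.$$
By the reverse Fatou lemma, some $\xi$ satisfies $\limsup_k|g(\xi,t_k)-g(\xi,t_k')|>0$. Along a further subsequence, $g(\xi,t_k)$ and $g(\xi,t_k')$ converge to different limits.

By Lemma 2.3(a), choose $c$ strictly between these limits so that $T'=\{t\in T\mid g(\xi,t)=c\}$ has smaller dimension than $T$. By connectedness, the closed definable set $T'$ meets infinitely many $\Gamma_k$. Points from different $\Gamma_k$ are $\delta$-separated for $\rho$. This contradicts the choice of $T$.

*Step 2: passing to a discrete set.* Order the points of $\mathbb R^m$ lexicographically, first by norm and then by coordinates. Let $Y$ be the set of $y\in T$ that are least in $T\cap(y+r\mathbb B)$ for some $r\in(0,1]$, and let $r(y)$ be the supremum of such $r$. Distinct $y,y'\in Y$ satisfy
$$\|y-y'\|\ge\min\{r(y),r(y')\},$$
since otherwise each would precede the other. So $(\ast)$ applies to $\{(y,1/r(y))\mid y\in Y\}$. We obtain a definable bijection $\pi$ from $Y$ onto a closed discrete $D\subset\mathbb R$.

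For trapped $t_k$, take $R>\|t_k\|$ and the compact set from the definition of trapping. Its least point has norm less than $R$, and therefore belongs to $Y$. These least points are $\delta$-separated for $\rho$. Hence $Y$ contains an infinite $\delta$-separated set.

*Step 3: shattering.* Give $\Xi$ a Polish topology that generates $\mathcal A$. By Lusin's theorem, there is a compact $K$ with $\mu(K)>1-\delta/4$ on which the countably many indicators of $\{g(\cdot,y)>c\}$, for $y\in Y$ and $c\in\mathbb Q$, are all continuous.

Restricting to $K$ reduces $\mathcal L^1(\mu)$-distances by at most $\delta/2$. So $\{g(\cdot,y)|_K\mid y\in Y\}$ is not totally bounded. Proposition 2.1, applied on $K$, gives $y_1,y_2,\ldots\in Y$ and $\alpha<\beta$ that violate its condition (c). Fix a rational $c\in(\alpha,\beta)$ and set
$$S_\xi=\pi(\{y\in Y\mid g(\xi,y)>c\}),\qquad\xi\in K.$$
These sets are definable and shatter the infinite set $\{\pi(y_k)\mid k\in\mathbb N\}$. They form a compact family because $\xi\mapsto S_\xi$ is continuous on $K$. This contradicts discrete dependence and proves the claim.

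By Proposition 2.1, $\mathcal G$ has finite bracketing numbers in $\mathcal L^1(P)$. On $\{L\le R\}$, one has $q_{x,y}=Rg(\cdot,t)$ with $\tau=1/(R\|x-y\|)$. Given a bracket $[l,u]$ of size $\varepsilon$ for $g(\cdot,t)$, use $[Rl,Ru]$ on $\{L\le R\}$ and $[-L,L]$ elsewhere. This bracket contains $q_{x,y}$ and has size at most $R\varepsilon+2\mathbb E[L\mathbf 1_{\{L>R\}}]$. Taking $R$ large and then $\varepsilon$ small proves (3). ∎

#### 3.3.2 Proof of Theorem 3.8

Here $\mathcal M$ omits $\mathbb Z$. We first construct finite sets of local minimizers that form a closed family. Let $\psi:\mathbb R^k\times\mathbb R^n\to\mathbb R$ be continuous and definable. For $\theta=(w,v,r)$ in $\Theta=\mathbb R^k\times\mathbb R^n\times(0,\infty)$, define
$$Y_\theta=\big\{y\in r^{-1}\mathbb B\ \big|\ y\text{ minimizes }\psi(w,\cdot)-\langle v,\cdot\rangle\text{ over }y+r\mathbb B\big\}.\tag{4}$$
The set $\{(\theta,y)\mid y\in Y_\theta\}$ is definable and closed in $\Theta\times\mathbb R^n$. Call a nonempty bounded open set $U$ a *well for $w$* if
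$$\min\nolimits_{\operatorname{cl}U}\psi(w,\cdot)<\min\nolimits_{\operatorname{bd}U}\psi(w,\cdot).$$

**Lemma 3.9** (tilting). *The set of $\theta$ for which $Y_\theta$ is finite is dense in $\Theta$. Every well for $w$ meets $Y_\theta$ for all $\theta\in\Theta$ sufficiently close to $(w,0,0)$.*

*Proof.* Fix $w$. For a closed ball $B$, the convex function $v\mapsto\max_B\{\langle v,\cdot\rangle-\psi(w,\cdot)\}$ is differentiable almost everywhere, and each maximizer is a subgradient. So, for almost every $v$, the maximizer is unique on every ball with rational center and radius. Two points of $Y_\theta$ at distance less than $r/4$ lie in such a ball of diameter less than $r$, and both are maximizers on it. For these $v$, the bounded set $Y_\theta$ is therefore $r/4$-separated, hence finite.

Let $U$ be a well for $w$. By uniform continuity, there is $r_0>0$ such that, for $(w',v)$ near $(w,0)$, the minimizers of $\psi(w',\cdot)-\langle v,\cdot\rangle$ over $\operatorname{cl}U$ are at distance at least $r_0$ from $\operatorname{bd}U$. They belong to $Y_{(w',v,r)}$ whenever $r<r_0$ and $U\subset r^{-1}\mathbb B$. ∎

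**Lemma 3.10** (large components). *Let $V\subset\mathbb R^k\times(-2,2)^n$ be open and definable. For every $\eta>0$ there is $C$ such that, for all $w$ and $\varepsilon\in(0,1)$, at most $C\varepsilon^{-\eta}$ components of $V_w$ contain a closed ball of radius $\varepsilon$.*

*Proof.* The set $V'=\{(w,e,y)\mid e>0,\ y+e\mathbb B\subset V_w\}$ is open and definable. Let $\psi((w,e),y)$ be minus the distance from $(w,e,y)$ to the complement of $V'$. Form the sets (4), and put $A_\theta=Y_\theta\cap[-2,2]^n$.

The set $S=\{\theta\mid\dim A_\theta\ge1\}$ is $D_\Sigma$ by Proposition 2.2 and has empty interior by Lemma 3.9. So it is nowhere dense, and $O=\Theta\setminus\operatorname{cl}S$ is open, definable and dense in $\Theta$. By Lemma 2.3(b), the $\varepsilon$-separated subsets of $A_\theta$ have at most $C\varepsilon^{-\eta}$ points, uniformly over $\theta\in O$.

Let $G_1,\dots,G_M$ be distinct components of $V_w$ that contain closed $\varepsilon$-balls. Each $U_i=G_i\cap V'_{(w,\varepsilon)}$ is nonempty and open. Its boundary misses $V'_{(w,\varepsilon)}$, because $G_i$ is relatively closed in $V_w$. Hence $U_i$ is a well for $(w,\varepsilon)$. By Lemma 3.9, some $A_\theta$ with $\theta\in O$ meets every $U_i$.

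The $\varepsilon$-ball around a point of $U_i$ lies in $G_i$, so points from different $U_i$ are $\varepsilon$-separated. Thus $M\le C\varepsilon^{-\eta}$. ∎

**Lemma 3.11** (Lipschitz families). *Let $h:\mathbb R^s\times\mathbb R^m\to[-1,1]$ be continuous and definable, with each $h(\cdot,t)$ being $1$-Lipschitz. Put $\rho(t,t')=\max_I|h(\cdot,t)-h(\cdot,t')|$. For every $\eta>0$ there is $C$ such that, for $\varepsilon\in(0,1)$, each set that is $\varepsilon$-separated for $\rho$ has at most $\exp(C\varepsilon^{-\eta})$ points.*

*Proof.* Put $\delta=\varepsilon/(2m+3)$. For $w=((\zeta_i,c_i,b_i)_{i\le m},R)$, let
$$\psi(w,t)=\textstyle\sum_{i=1}^m|b_i(h(\zeta_i,t)-c_i)|+\max\{0,\|t\|-R\},$$
and form the sets $Y_\theta\subset\mathbb R^m$ as in (4). All constants below depend only on $h$ and $\eta$.

*Step 1: if $Y_\theta$ is finite, its subsets that are $\delta$-separated for $\rho$ have at most $\exp(C\delta^{-\eta})$ points.* Consider the definable set
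$$V=\{(\theta,\zeta,a)\in\Theta\times(-2,2)^{s+1}\mid a\ne h(\zeta,t)\text{ for all }t\in Y_\theta\}.$$
It is open because the family (4) is closed and locally bounded.

Apply Lemma 3.10 with exponent $1/2$ to the one-dimensional fibers $V_{(\theta,\zeta)}$. For $\ell<1$ and $j\ge0$, at most $C(2^{-j}\ell)^{-1/2}$ components have length in $(2^{-j-1}\ell,2^{-j}\ell]$. Summing over $j$, the components of length at most $\ell$ have total length at most $C_1\sqrt\ell$, where we take $C_1\ge1$. Set $\ell=(\delta/(2C_1))^2$.

Let $Y_\theta$ be finite, and let $t,t'\in Y_\theta$ satisfy $\rho(t,t')\ge\delta$. For some $\zeta\in I$, the interval between $h(\zeta,t)$ and $h(\zeta,t')$ has length at least $\delta$. Up to finitely many points it is a union of components of $V_{(\theta,\zeta)}$, so one of them is longer than $\ell$. Let $a$ be its midpoint. All the functions $h(\cdot,t'')$ are $1$-Lipschitz, so the closed ball of radius $\ell/4$ around $(\zeta,a)$ lies in $V_\theta\subset\mathbb R^{s+1}$.

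Each component of $V_\theta$ lies entirely above or entirely below each graph indexed by $Y_\theta$. The component containing $(\zeta,a)$ lies above one of the graphs of $h(\cdot,t)$ and $h(\cdot,t')$, and below the other. Thus a member of a $\delta$-separated subset of $Y_\theta$ is determined by which components containing a closed $\ell/4$-ball lie below its graph. By Lemma 3.10 with exponent $\eta/2$, at most $C\delta^{-\eta}$ components contain such a ball. This proves Step 1.

*Step 2: moving to trapped points.* Choose a $\delta/4$-net $\Lambda\subset I$ with $O(\delta^{-s})$ points. We construct finite families $\mathcal T_j$ of closed definable sets of dimension at most $m-j$, starting from $\mathcal T_0=\{\mathbb R^m\}$.

For $T\in\mathcal T_j$ and $\zeta\in\Lambda$, Lemma 2.3(a) lets us choose $O(1/\delta)$ levels $c$ such that:

- every subinterval of $[-1,1]$ of length $\delta/2$ contains a chosen level;
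- each set $T\cap\{h(\zeta,\cdot)=c\}$ has smaller dimension than $T$.

The nonempty sets so obtained form $\mathcal T_{j+1}$. Then $\mathcal T_{m+1}$ is empty, and the families have $O(\delta^{-m(s+1)})$ members in total.

Suppose $t\in T\in\mathcal T_j$ is not $\delta$-trapped in $T$, and take $\Gamma$ from Lemma 2.4. For some $\zeta\in\Lambda$, the function $h(\zeta,\cdot)$ varies by at least $\delta/2$ on $\Gamma$. So $\Gamma$ meets a member of $\mathcal T_{j+1}$, at a point within $\rho$-distance $\delta$ of $t$. Iterating, every point of $\mathbb R^m$ is within $\rho$-distance $m\delta$ of a point that is $\delta$-trapped in some member of $\mathcal T_0\cup\dots\cup\mathcal T_m$.

*Step 3: counting.* Step 2 turns a finite $\varepsilon$-separated set into a $3\delta$-separated set of trapped points of the same size. Let $t_1,\dots,t_M$ be those assigned to one set $T$. Choose $R>\max_i\|t_i\|$. Since $T$ is defined by at most $m$ level equations, there is $w$ for which $\psi(w,\cdot)$ has zero set $T\cap R\mathbb B$.

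Each $t_i$ lies in a compact, relatively open part of this zero set on which $\rho(t_i,\cdot)<\delta$. A sufficiently small Euclidean neighborhood of that part is a well for $w$, on which the same inequality holds. By Lemma 3.9, some finite $Y_\theta$ meets all $M$ wells. It then contains $M$ points that are $\delta$-separated for $\rho$, so $M\le\exp(C\delta^{-\eta})$ by Step 1. Summing over the polynomially many sets $T$ proves the lemma. ∎

We now prove Theorem 3.8. For $\delta\in(0,1)$, define
$$g_\delta^+(\zeta,t)=\max_{\zeta'\in I}\{g(\zeta',t)-\tfrac2\delta\|\zeta-\zeta'\|\},\qquad g_\delta^-(\zeta,t)=\min_{\zeta'\in I}\{g(\zeta',t)+\tfrac2\delta\|\zeta-\zeta'\|\}.$$
For $\zeta\in I$, one has $-1\le g^-_\delta\le g\le g^+_\delta\le1$, and the extrema are attained within distance $\delta$ of $\zeta$. By the intermediate value theorem, the region between the two envelopes lies within distance $\delta$ of the graph of $g(\cdot,t)|_I$. By Lemma 2.3(b), this graph is covered by $C\delta^{-s-1/2}$ balls of radius $\delta$, uniformly in $t$. Comparing volumes in $\mathbb R^{s+1}$ gives
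$$\sup_t\int_I(g^+_\delta-g^-_\delta)(\zeta,t)\,d\zeta\le C\delta^{1/2}.\tag{5}$$

The function
$$h(\zeta,(t,\delta))=\operatorname{clip}\max_{\zeta'\in I}\{\tfrac\delta2g(\zeta',t)-\|\zeta-\zeta'\|\}$$
satisfies the hypotheses of Lemma 3.11 on $\mathbb R^s\times\mathbb R^{m+1}$. It equals $\frac\delta2g^+_\delta$ for $\zeta\in I$ and $\delta\in(0,1)$. Applying that lemma at scale $\delta^2$, the functions $g^+_\delta(\cdot,t)$ have a uniform $2\delta$-net on $I$ with at most $\exp(C\delta^{-\eta/2})$ members. The same holds for $g^-_\delta$.

For each $t$, choose approximants $l$ of $g_\delta^-(\cdot,t)$ and $u$ of $g_\delta^+(\cdot,t)$ from these nets. The bracket $[l-2\delta,u+2\delta]$ contains $g(\cdot,t)|_I$ and has size at most $C\delta^{1/2}$ by (5). Taking $\delta$ to be a small multiple of $\varepsilon^2$ finishes the proof. ∎

#### 3.3.3 Proof of the rest of Theorem 3.5 and of Theorem 3.7

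Under Assumption 3.4, apply Theorem 3.8 to
$$g(\zeta,t)=\operatorname{clip}\big(\tau(F(R\zeta,x)-F(R\zeta,y))\big),\qquad t=(x,y,\tau,R).$$
Because $R$ is part of the parameter, the entropy bound is uniform in $R$. For $R\ge1$, let
$$B_R=\{L\le R,\ \|Z\|\le R,\ p(Z)\le R\}.$$
On $B_R$, one has $q_{x,y}=Rg(Z/R,t)$ with $\tau=1/(R\|x-y\|)$.

Let $[l,u]$ be a bracket for $g(\cdot,t)|_I$ of $\mathcal L^1(\lambda)$-size at most $\delta$, clipped to $[-1,1]$. Use $[Rl(Z/R),Ru(Z/R)]$ on $B_R$ and $[-L,L]$ elsewhere. This bracket contains $q_{x,y}$. A change of variables gives $\mathbb E[(u-l)(Z/R)\mathbf 1_{B_R}]\le R^{s+1}\delta$. Hence the width $\Delta$ of the new bracket satisfies
$$\mathbb E[\Delta^j]\le2R^{s+3}\delta+4\,\mathbb E[L^j\mathbf 1_{B_R^c}],\qquad j=1,2.\tag{6}$$
With $j=1$, take $R$ large and then $\delta$ small. This gives (3) and proves Theorem 3.5(b).

Under the hypotheses of Theorem 3.7, Markov's inequality gives $P(B_R^c)\le CR^{-\kappa}$. Hölder's inequality then gives $\mathbb E[L^2\mathbf 1_{B_R^c}]\le CR^{-\gamma}$, where $\gamma=\kappa^2/(2+\kappa)$. With $\delta=R^{-s-3-\gamma}$, the brackets in (6) have $\mathcal L^2(P)$-size at most $CR^{-\gamma/2}$. The logarithm of their number is at most $CR^{\eta(s+3+\gamma)}$.

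Choosing $\eta=\gamma/(2(s+3+\gamma))$ yields $\log N_{[\,]}(\varepsilon,\mathcal Q,\mathcal L^2(P))\le C/\varepsilon$ for small $\varepsilon$. So the integral in (2) is finite. Also $\mathbb E|E^\nu f(0)-Ef(0)|\le C\nu^{-1/2}$, which proves Theorem 3.7.

For the last assertion of Theorem 3.5, we glue the pieces $\Xi_\ell$ as in [16]. Each $f_\ell=\mathbf 1_{\Xi_\ell}f$ satisfies (1). For a piece of type (a) or (b), extend the brackets by zero. For the other types, apply [16, Theorem 3.6] to $f_\ell$. With $H_n=\bigcup_{\ell>n}\Xi_\ell$,
$$\operatorname{glip}_X(E^\nu f-Ef)\le\sum_{\ell\le n}\operatorname{glip}_X(E^\nu f_\ell-Ef_\ell)+\mathbb E^\nu[L\mathbf 1_{H_n}]+\mathbb E[L\mathbf 1_{H_n}].$$
Let $\nu\to\infty$ and then $n\to\infty$. The scalar SLLN handles the value at $0$. ∎

#### 3.3.4 Proof of Theorem 3.6

We adapt the random-bit construction of [15]. Let $D\subset\mathbb R$ be infinite, closed, discrete and definable, and put $r(u)=\frac13\min\{1,\operatorname{dist}(u,D\setminus\{u\})\}$. Given $e:\Xi\times D\to[0,\infty)$ measurable in $\xi$, define
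$$f(\xi,x)=\max_{u\in D}\max\{0,\ r(u)-|x-u|-e(\xi,u)\}.$$
This function is bounded and $1$-Lipschitz in $x$. The intervals $[u-r(u),u+r(u)]$ are disjoint. So the right derivative of $f(\xi,\cdot)$ at $u-r(u)$ is $1$ if $e(\xi,u)=0$, and $0$ otherwise.

Suppose that, for some $u_1,u_2,\ldots\in D$, the events $\{e(\cdot,u_k)=0\}$ are independent under $P$ with probability $\frac12$. Almost surely, for every $\nu$, one of these events contains all of $\boldsymbol\xi^1,\dots,\boldsymbol\xi^\nu$. At the corresponding point, $E^\nu f$ has right derivative $1$, while $Ef$ has right derivative $\frac12$ by dominated convergence. Thus $(f,P)$ is a counterexample. It remains to choose $D$, $e$ and $P$.

(a) Let a compact family $\mathcal S\subset2^D$ of definable sets shatter $\{u_k\mid k\in\mathbb N\}$. Restriction to this set is a continuous surjection $\mathcal S\to2^{\mathbb N}$ of compact metric spaces. So the fair-coin measure lifts to a Borel probability $P$ on $\Xi=\mathcal S$. Take $e(S,u)=\mathbf 1_{D\setminus S}(u)$. Every slice is then definable.

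(b) Take $D=\mathbb N$ and $e(\xi,k)=\operatorname{dist}(\xi,2^{-k}(\mathbb Z+[0,\frac12]))$. This is definable, since $k\mapsto2^k$ is definable in arithmetic, and it is $1$-Lipschitz in $\xi$. Under the uniform law, the events $\{e(\cdot,k)=0\}$ prescribe distinct binary digits, up to null sets.

(c) We code bits by approximation from the left, an idea of Hieronymi and Walsberg [6]. Let $K$ be the Cantor set, and let $D_1$ be the closed discrete set of reciprocals of the lengths of its bounded gaps. For $a\in D_1$, the gaps of length at least $1/a$ divide $K$ into finitely many clopen *$a$-blocks*. Let $A_{a,b}$ consist of the points whose $a$-block and $b$-block have the same minimum. These sets are nonempty, closed and uniformly definable. Identify $D_1^2$ with a closed discrete $D\subset\mathbb R$ by $(\ast)$, and set $e(\xi,(a,b))=\operatorname{dist}(\xi,A_{a,b})$.

Since $K$ is perfect and nowhere dense, there are $a_1<a_2<\cdots$ in $D_1$ such that every $a_k$-block contains at least two $a_{k+1}$-blocks. Start from one $a_1$-block, and repeatedly pass to the leftmost or rightmost subblock according to fair coins. The blocks shrink to a random point, whose law we call $P$. This point belongs to $A_{a_k,a_{k+1}}$ exactly when the $k$th choice was the leftmost one. These events are therefore independent with probability $\frac12$. ∎

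## 4 Establishing Discrete Dependence

### 4.1 Sufficient conditions and an example

Definition 3.3 is vacuous when all closed discrete definable sets are finite. The next result gives a combinatorial and a geometric criterion that allow infinite ones.

**Proposition 4.1** (countable languages). *A structure $\mathcal M$ in a countable language is discretely dependent if either of the following holds.*

*(a) $\mathcal M$ has NIP.*

*(b) Every definable subset of $\mathbb R$ is the union of an open set and finitely many discrete sets.*

A single formula uses only finitely many symbols, so (a) covers any uniformly definable family in any NIP structure. Unlike the slicewise result [16, Theorem 4.12], it does not require definable sets to be Borel. Condition (b) holds in every d-minimal structure, and such structures can fail NIP.

**Example 4.2** (beyond separability and NIP). Let $a_k=2^{k!}$ and $H_i=[1/a_{i+1},1/a_i]$. Let $J_1,J_2,\dots$ enumerate the nonempty finite subsets of $\mathbb N$. Consider the distance to a randomly shifted closed set:
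$$W=\bigcup_k\bigcup_{i\in J_k}H_i\times\{a_k\},\qquad f(\xi,x)=\operatorname{dist}\big((\xi-x_1,x_2),W\big).$$
Take $X=\mathbb R^2$ and $P$ uniform on $[0,1]$. Both cases of Theorem 3.5 apply, and Theorem 3.7 gives the rate $\nu^{-1/2}$. Neither hypothesis of [16, Theorem 3.6] holds, even on a subset of positive probability.

### 4.2 Proofs

#### 4.2.1 Proof of Proposition 4.1

(a) Let $D_0\subset\mathbb R$ be infinite. Enumerate the formulas $\phi_\ell(u;z)$ and choose disjoint infinite sets $D_\ell\subset D_0$. By NIP, some $S_\ell\subset D_\ell$ is not the trace on $D_\ell$ of any instance of $\phi_\ell$. Then $\bigcup_\ell S_\ell$ is not the trace on $D_0$ of any definable set.

(b) Let $D$ be countable and definable. We show, by induction on $k$, that a uniformly definable family $\{S_z\subset D\mid z\in\mathbb R^k\}$ has countably many distinct members. The case $k=0$ is trivial.

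Write $z=(z',a)$ with $a\in\mathbb R$. For $u\in D$, both $\{a\mid u\in S_{(z',a)}\}$ and its complement are open up to countable sets, so their boundary is countable. The union of these boundaries over $u\in D$ is countable and definable. It is therefore a finite union of discrete sets, and hence nowhere dense. Its closure $N_{z'}$ is again a finite union of discrete sets, so it has finite Cantor–Bendixson rank.

Off $N_{z'}$, the set $S_{(z',a)}$ is locally constant in $a$, so it equals $S_{(z',b)}$ for a rational $b$. Each $a\in N_{z'}$ is the only point of some Cantor–Bendixson derivative $N_{z'}^{(j)}$ in some rational interval $J$. For fixed $j$ and $J$, let $\sigma_{j,J}(z')$ be that point when it exists, and $0$ otherwise. This function is definable.

The family is thus covered by the countably many families $\{S_{(z',b)}\}_{z'}$ and $\{S_{(z',\sigma_{j,J}(z'))}\}_{z'}$, each with $k-1$ parameters. This completes the induction. Since the language is countable, $D$ has only countably many definable subsets, and these cannot shatter an infinite set. ∎

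#### 4.2.2 Details for Example 4.2

Friedman and Miller [4] proved that if $h(a_k)/a_{k+1}\to0$ for every semialgebraic $h$, then the expansion of $\mathcal R$ by all relations on $\{a_k\mid k\in\mathbb N\}$ is d-minimal. Our sequence qualifies. The single relation $\{(a_i,a_{i+1},a_k)\mid i\in J_k\}$ defines $f$ over $\mathcal R$. So Proposition 4.1(b) applies, and the positive claims follow with $L=1$.

To see that separability fails, choose $k$ with $J_k=\{1\}$, and let $0\le\xi<\xi'\le1$. On the line $x_2=a_k$, just to the right of $x_1=\xi-\frac12$, the slices at $\xi$ and $\xi'$ have slopes $0$ and $-1$. Distinct slices are thus at Lipschitz distance at least $1$.

Suppose the NIP hypothesis [16, Assumption 3.5] held. Then there would be a dense $Q\subset\mathbb R^2$ and a set $\Xi'$ of positive measure such that one NIP formula defines the values on $Q$ of all slices with $\xi\in\Xi'$. The sets
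$$\{\xi\in\Xi'\mid f(\xi,q)<c\},\qquad q\in Q,\ c\in\mathbb R,$$
would form a VC-class.

Let $y$ be a Lebesgue density point of $\Xi'$. Since $a_i/a_{i+1}\to0$, for all large $i$ there is $\xi_i\in\Xi'\cap(y+\operatorname{int}H_i)$. Then $f(\xi_i,(y,a_k))=0$ exactly when $i\in J_k$. So any finite set of the $\xi_i$ is shattered by finitely many of these zero sets. Choose $c>0$ below all the positive values involved, and approximate the points $(y,a_k)$ from $Q$. The displayed class then shatters the same finite set, a contradiction. ∎

## 5 Applications

Let $\partial$ and $\overline\partial$ be the limiting and Clarke subdifferentials, and let $d_H$ be the Hausdorff distance. For $h,g$ Lipschitz on an open set $X$, [16, Proposition 5.2] states that
$$\sup_{x\in X}d_H(\overline\partial h(x),\overline\partial g(x))\le\sup_{x\in X}d_H(\partial h(x),\partial g(x))\le d_X(h,g).$$
Taking $h=E^\nu f$ and $g=Ef$ gives the following.

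**Corollary 5.1** (uniform convergence of subdifferentials). *Let $X$ be open. Under the hypotheses of Theorem 3.5,*
$$\sup_{x\in X}d_H\big(\partial E^\nu f(x),\partial Ef(x)\big)\to0\quad\text{almost surely.}$$
*Under those of Theorem 3.7, this supremum is $O_{\mathbb P}(\nu^{-1/2})$. Both statements also hold for $\overline\partial$.*

## 6 Concluding Remarks

In each of the two settings, the Lipschitzian SLLN has exactly one model-theoretic obstruction. For arbitrary laws it is infinite shattering on a discrete set of reals. For laws with a density it is the definability of the integers.

Our conditions are necessary for a structure to guarantee the law for all its integrands. An individual integrand may satisfy (1) for other reasons. Theorem 3.7 complements the rate in [16, Theorem 3.8] and does not contain it, since that result assumes NIP but needs no density and only second moments. Our constants, like theirs, are not explicit.
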